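# SCARF'S PROCEDURE FOR INTEGER PROGRAMMING: DUAL SIMPLEX PATHS AND STEP COUNTS ON RANDOM GRIDS

Claude

*Autonomous unpublished manuscript*

## Abstract

White, Caplin and Van der Heyden showed that Scarf's integer programming algorithm stays on the path of one special variant of the dual simplex method. Under their boundedness and nondegeneracy assumptions, we show that a suitable labeling makes it follow any path obtained by raising the right hand sides monotonically, on every grid. On sufficiently fine grids it can follow any run of the ordinary dual simplex method on a feasible program, whatever the pivot rule. Fineness cannot be dropped. We also count replacement steps when the integer lattice is refined by random binary digits. For Scarf's own labeling, the expected number of steps from a nondegenerate linear programming optimum to the integer optimum converges, as digits are added, to an explicit constant. With $n$ variables this constant is at most $n^2(n+1)/2$, and it is independent of the data.

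**Key words:** dual simplex algorithm, integer programming, parametric programming, primitive sets, random grids, Scarf's algorithm

## I. Introduction

Scarf [1981] proposed a path-following algorithm for programs of the form

$$\max\ a_0x\quad\text{s.t.}\quad a_kx\ge b_k,\ \ k=1,\dots,m,\qquad x\in X,$$

where $X\subset\mathbb R^n$ is discrete. Each point is labeled with the last constraint it violates, and the labels steer the algorithm from one primitive set to the next until an optimal point appears.

White, Caplin and Van der Heyden [1982] related this algorithm to linear programming. Their Theorems 4.2 and 4.3 concern $X=h^{-1}\mathbb Z^n$ and a certain polygonal "limit path". For every $h$, the primitive sets visited by the algorithm cover this path, and each of them meets it. The limit path belongs to a dual simplex variant that resolves the constraints in a fixed order, and the authors point out that it differs from the ordinary method. They express the hope that Scarf's algorithm inherits some of the efficiency of its limit, and they suggest starting it at the linear programming solution. They do not count its steps.

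In this paper we determine which paths Scarf's procedure can follow on every grid. Let the right hand sides rise from $-\infty$ to $b$ in any continuous monotone way. We give a labeling under which the algorithm follows the resulting path of optimal solutions, in order, on every grid. Raising one right hand side at a time recovers the two theorems above. Raising all of them together shows that labeling by the most violated constraint produces the parametric simplex path of Gass and Saaty [1955], in its dual form. If the feasible region has an interior point, no other kind of path to the optimum can be followed on every grid.

The ordinary dual simplex method [Lemke, 1954] can produce paths outside this class. Nevertheless, for each of its runs on a feasible program we construct one labeling that follows the run exactly on all sufficiently fine grids. Thus every pivot rule arises as a limit of Scarf's procedure.

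We then find the speed at which the path is traversed when the lattice is refined by random binary digits. The speed is constant on each edge. It is determined by the basis and a factor asymptotic to $n^3/2$. A start at a nondegenerate linear programming optimum leaves at most $n^2(n+1)/2$ expected steps in the limit. Essentially the same bound holds, outside an event of probability $2^{-n}$, once the number of digits exceeds a polynomial in the size of the data. These counts are proved for random grids and are not claimed for $h^{-1}\mathbb Z^n$. They also leave aside the cost of computing a replacement.

The orientation argument in Section IV adapts the one in Scarf [1981], which White, Caplin and Van der Heyden used for their monotonicity results. For linear programs, Adler, Karp and Shamir [1987] proved a quadratic average bound for a constraint-by-constraint method of the same kind as the limit procedure. We know of no earlier polynomial average bound for Scarf's integer programming algorithm. Our probabilistic tools are established ones. Poisson limits for random subset sums are obtained by counting linear dependencies in Bovier and Kurkova [2004] and Kurlberg and Lester [2021]. Integrals over empty regions are used for Poisson–Delaunay mosaics in Chenavier and Devillers [2016] and Edelsbrunner, Nikitenko and Reitzner [2016].

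Section II reviews the algorithm on a general grid. Section III describes the paths and their labelings. Section IV proves that the algorithm follows these paths and gives the converse. Section V counts the steps.

## II. Grids, Primitive Sets, and Labelings

We retain throughout the two assumptions of White, Caplin and Van der Heyden.

**2.1. Assumptions:** For all real $c_0,\dots,c_m$, the set $\{x: a_kx\ge c_k,\ k=0,\dots,m\}$ is bounded. Any $n$ rows of the matrix $A$ with rows $a_0,\dots,a_m$ are linearly independent.

Call a set $J$ of rows *bounding* if $a_kd\ge0$ for all $k\in J$ implies $d=0$. By Gordan's theorem and (2.1), there are two possibilities. Either some $d$ has $a_kd>0$ for all $k\in J$, or some $n+1$ rows of $J$ have a vanishing positive combination and $J$ is bounding. A *dual feasible basis* is a set $B$ of $n$ constraints such that $a_0+\sum_{k\in B}\pi_ka_k=0$ with all $\pi_k>0$.

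**2.2. Definition: Grid:** A grid is a set $X\subset\mathbb R^n$ with finitely many points in each bounded set and with finite covering radius $\rho(X)=\sup_y\operatorname{dist}(y,X)$.

Write $x<_kx'$ if $(a_kx,a_0x,\dots,a_mx)$ is lexicographically smaller than the corresponding vector for $x'$. Adjoin slacks $\xi^0,\dots,\xi^m$. The slack $\xi^k$ is least in the order $<_k$, has $a_k\xi^k=-\infty$, and exceeds all grid points in the other orders.

**2.3. Definition: Primitive Set:** A list $\sigma=(x^0,\dots,x^m)$ with $x^k\in X\cup\{\xi^k\}$ is primitive if $x^k<_kx^i$ whenever $i\ne k$, and no $x\in X$ satisfies $x>_kx^k$ for all $k$. Put

$$c_k(\sigma)=a_kx^k,\qquad Q(\sigma)=\{x:a_kx\ge c_k(\sigma),\ k=0,\dots,m\}.$$

We say that $\sigma$ *contains* the points of $Q(\sigma)$, and we call the $x^k$ its *members*.

**2.4. Lemma:** The nonslack rows of a primitive set are bounding. There is a constant $K=K(A)$ such that $Q(\sigma)$ includes a ball of radius $\operatorname{diam}Q(\sigma)/K$. In particular, $\operatorname{diam}Q(\sigma)\le K\rho(X)$.

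**Proof:** The interior of $Q(\sigma)$ has no grid point. If the nonslack rows were not bounding, it would include arbitrarily large balls. The inradius of $Q(\sigma)$ is the value of the linear program $\max\{r:a_kx-r|a_k|\ge c_k\text{ for all }k\}$. A basic optimal dual solution selects $n+1$ rows. These rows alone define a simplex that includes $Q(\sigma)$ and has the same inradius. Up to translation and scaling, there are only finitely many such simplices. ∎

Scarf's replacement step is as follows. Remove $x^i$, and let $x^j$ be the $<_i$-least remaining member. It is a grid point, because $\sigma$ has at least $n+1$ of them. Move it to position $i$. Fill position $j$ with the $<_j$-largest grid point that exceeds, in each order $k\ne j$, the occupant of position $k$. If there is no candidate, use $\xi^j$. If there are candidates, a largest one exists because the nonslack rows of $\sigma$ are bounding.

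The new list is primitive. It is the only other primitive set including $\sigma\setminus\{x^i\}$, since an added member must take position $i$ or $j$ and is then determined. Note that the occupant of position $i$ rises in $<_i$, that of position $j$ falls in $<_j$, and the others do not change.

**2.5. Definition: Labeling:** A labeling $\ell$ gives label $0$ to each feasible point, the index of a violated constraint to each infeasible point, and label $k$ to $\xi^k$. A *node* is a primitive set whose labels include $1,\dots,m$. It is *completely labeled* if label $0$ also occurs, and *almost completely labeled* otherwise. A *door* of a node is a set of $m$ members with labels $1,\dots,m$.

Every node has $c_k<b_k$ for $k\ge1$. In a completely labeled set, label $0$ therefore belongs to $x^0$. By primitivity, $x^0$ is the $<_0$-largest feasible grid point, or is $\xi^0$ if there is none.

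Join two nodes when they share a door. Completely labeled nodes have degree one and all others have degree two. Scarf's algorithm walks along this graph.

## III. Schedules and Dual Simplex Paths

It is convenient to parametrize paths by the objective function.

**3.1. Definition: Path:** A path is a continuous map $y:[z^*,\infty)\to\mathbb R^n$ with $a_0y(z)=z$. Its endpoint is $y^*=y(z^*)$. We put $y(z)=y^*$ for $-\infty\le z<z^*$.

**3.2. Definition: Schedule:** A schedule is a continuous, componentwise nondecreasing map $\beta:[0,1]\to[-\infty,\infty)^m$ with $\beta(0)=(-\infty,\dots,-\infty)$ and $\beta(1)=b$. Let $LP(t)$ be the linear program with right hand side $\beta(t)$.

By Farkas' lemma, $LP(t)$ is feasible on a closed interval $[0,t^*]$. There its value is the minimum of $-\sum_{k\in B}\pi_k\beta_k(t)$ over the dual feasible bases. The value falls continuously from $+\infty$ to a number $z^*$. This number is finite because either $t^*=1$ or the feasible region at $t^*$ is a single point.

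When the value is finite, positivity of the multipliers makes the solution unique. It is continuous in $t$, since each basis gives a continuous solution on the closed set of times at which that basis is optimal. It is also constant on any interval where the value is constant. The solutions therefore form a path, the *path of the schedule*. The original program need not be feasible.

We label each point with the first constraint that cuts it off.

**3.3. Definition: Labeling of a Schedule:** If $x$ violates constraint $k$, let $t_k(x)$ be the largest $t$ with $\beta_k(t)=a_kx$. Define the *key* $\kappa_k(x)=(t_k(x),-k)$, and compare keys lexicographically. An infeasible point receives the index of its violated constraint with least key.

Observe that $\kappa_k(x)$ is a strictly increasing function of $a_kx$.

A schedule is *ordered* if it raises the right hand sides to their final values one after another. For the order $m,m-1,\dots,1$, its labeling is Scarf's. Its path consists of the points $y$ that have a dual feasible basis $j_1<\dots<j_n$ with $a_{j_1}y\le b_{j_1}$, with $j_2,\dots,j_n$ tight, and with all constraints above $j_1$ satisfied. This is the limit path of White, Caplin and Van der Heyden.

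Another schedule is $b-sd$, where $d>0$ and $s$ falls from $\infty$ to $0$. Its path is the parametric simplex path, and its label maximizes the weighted violation $(b_k-a_kx)/d_k$.

**3.4. Lemma:** Let $y$ and $\ell$ be the path and labeling of a schedule, and let $X$ be any grid.

(a) If $\ell(x)=k\ge1$, then $a_kx\le a_ky(z)$ for all $z\le a_0x$.

(b) In a node, the map $i\mapsto\ell(x^i)$ on $\{1,\dots,m\}$ has no cycles other than fixed points.

(c) There is exactly one completely labeled primitive set.

**Proof:** (a) The point $x$ is feasible for $LP(t)$ at $t=t_k(x)$, so the value of $LP(t)$ is at least $z$. Hence $y(z)$ solves $LP(t')$ for some $t'\ge t$. Thus $a_ky(z)\ge\beta_k(t)=a_kx$.

(b) A nontrivial cycle involves only grid points. If $\ell(x^i)=k\ne i$ on such a cycle, then $x^i$ violates both $i$ and $k$, and

$$\kappa_k(x^k)\le\kappa_k(x^i)<\kappa_i(x^i).$$

These inequalities cannot hold all around the cycle.

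(c) We construct the set one member at a time. Let $x^0$ be the $<_0$-largest feasible grid point, or $\xi^0$ if there is none. Suppose the positions in $F\ni0$ have been filled, and let

$$S=\{x\in X:x>_ix^i\text{ for all }i\in F\}.$$

We maintain the property that no point of $S$ has its label in $F$. This holds for $F=\{0\}$.

Suppose $S$ is nonempty, and let $\bar t$ be the supremum of $t_{\ell(x)}(x)$ over $S$. The nonslack rows in $F$, together with the rows $k\notin F$ having $\beta_k(\bar t)$ finite, are bounding. Otherwise some $x\in S$ would have $a_kx>\beta_k(\bar t)$ for all $k\notin F$, and hence $t_{\ell(x)}(x)>\bar t$. The same $\beta_k$ are finite at some $t<\bar t$. Consequently only finitely many $x\in S$ have $t_{\ell(x)}(x)\ge t$.

The key $\kappa_{\ell(x)}(x)$ thus attains a maximum on $S$. The maximizers have a common label $k$. Let $x^k$ be the $<_k$-largest of them, and add $k$ to $F$. This removes all points with label $k$ from $S$, as required. When $S$ becomes empty, fill the remaining positions with slacks.

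To verify primitivity, it remains to check that $x^k<_kx^i$ when the grid point $x^i$ was chosen before the grid point $x^k$. For $i=0$ this follows from feasibility. For $i\ge1$ the opposite inequality would give $\kappa_i(x^i)<\kappa_k(x^i)\le\kappa_k(x^k)$, contrary to the choice of $x^i$. The set is therefore primitive and completely labeled.

Now suppose $\sigma\ne\hat\sigma$ are completely labeled. They agree in position $0$, and by (b) every member bears the label of its position. In each position $k$ where they differ, let $w^k$ be the $<_k$-larger occupant. Choose $k$ to maximize $\kappa_k(w^k)$, say with $w^k=x^k\in\sigma$. Since $\hat\sigma$ is primitive, $x^k\le_i\hat x^i$ for some $i\ne k$. Then $x^i<_ix^k\le_i\hat x^i$, so $i\ne0$ and $w^i=\hat x^i$. Also $x^k$ violates $i$. Hence $\kappa_i(w^i)\ge\kappa_i(x^k)>\kappa_k(x^k)$, a contradiction. ∎

We turn to the ordinary dual simplex method. A *run* on a feasible program is a sequence of dual feasible bases $B_0,\dots,B_\nu$ with basic solutions $v_0,\dots,v_\nu$, of which the last is feasible. The basis $B_i$ arises from $B_{i-1}$ by adding any constraint $e_i$ violated at $v_{i-1}$ and dropping a constraint $l_i$. Regard the members of $B_0$ as having entered one at a time, with $e_0$ last.

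For $i\ge1$, edge $i$ is the segment from $v_{i-1}$ to $v_i$. Edge $0$ is the half-line on which $B_0\setminus\{e_0\}$ is tight and $a_{e_0}x\le b_{e_0}$. Along edge $i$ the constraints $B_i\setminus\{e_i\}$ are tight. Dual feasibility of $B_i$ shows that the objective falls strictly as $a_{e_i}x$ rises, so the edges form a path $y$. For $i\ge1$, dual feasibility of $B_{i-1}$ shows that $l_i$ is strictly satisfied on edge $i$ except at $v_{i-1}$.

For each $i$, consider the ordered schedule that raises the members of $B_i$ in the order of their most recent entry, then $e_{i+1}$ if $i<\nu$, and then the remaining constraints. Let $y_i$ and $\ell_i$ be its path and labeling. Raising $e_i$ traces a half-line that includes edge $i$. Raising $e_{i+1}$ then traces edge $i+1$, where $B_{i+1}$ is dual feasible and $l_{i+1}$ is satisfied. Thus $y_i=y$ at the levels of edges $i$ and $i+1$, and $y_\nu$ ends at $v_\nu$.

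**3.5. Definition: Labeling of a Run:** Let $\mu_i$ be the objective value at the midpoint of edge $i$, for $1\le i\le\nu$. Put $\mu_0=\infty$ and $\mu_{\nu+1}=-\infty$. *Band* $i$ consists of the levels $\mu_{i+1}<z\le\mu_i$, with $-\infty$ included in band $\nu$. Set $\ell(x)=\ell_i(x)$ when $a_0x$ lies in band $i$.

This labeling does not depend on the grid.

## IV. The Paths Followed by Scarf's Algorithm

The next definition strengthens the relationship found by White, Caplin and Van der Heyden. It specifies which arc of the path each primitive set contains.

**4.1. Definition: Following a Path:** A labeling *follows* $y$ on $X$ if the conditions below hold.

(i) There is exactly one completely labeled set $\sigma_0$. Its component is an infinite sequence $\sigma_0,\sigma_1,\dots$, with $c_0(\sigma_0)\le z^*$ and with $c_0(\sigma_j)$ nondecreasing and unbounded.

(ii) The set $\sigma_j$ contains $y(z)$ whenever $c_0(\sigma_j)\le z\le c_0(\sigma_{j+1})$.

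(iii) Every node $\sigma$ contains $y(c_0(\sigma))$.

The sequence is numbered backward from the solution. Conditions (i) and (ii) imply that its sets cover the path in order. Condition (iii) implies that every node meets the path.

**4.2. Theorem:** The labeling of any schedule follows the path of that schedule on every grid. If the schedule is ordered, every node belongs to the sequence $(\sigma_j)$.

**Proof:** Let $\tau$ be a door of a node $\sigma$, and let $c_0(\tau)$ be the least objective value of a grid point in $\tau$. For each $k\ge1$, either $\xi^k\in\tau$, or Lemma (3.4a) applies to the member of $\tau$ with label $k$. Therefore

$$y(z)\in Q(\sigma)\qquad\text{for }c_0(\sigma)\le z\le c_0(\tau).\tag{$*$}$$

This proves (iii). By Lemma (2.4), it also shows that only finitely many nodes have $c_0$ below any given level.

Next we orient the graph. If $\tau=\sigma\setminus\{x^i\}$, give the pair $(\sigma,\tau)$ the sign of the permutation

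$$f(i)=0,\qquad f(k)=\ell(x^k)\quad(k\ne i).$$

Passing to the other node at $\tau$ changes $f$ by a transposition. So does passing to the other door of an almost completely labeled $\sigma$. Direct each edge toward its positive pair. Each almost completely labeled node then has one incoming and one outgoing edge.

If $i=0$, Lemma (3.4b) makes $f$ the identity. It follows that the unique completely labeled node $\sigma_0$ is a sink. It also follows that a forward step never removes $x^0$, and hence never increases $c_0$.

Tracing edges backward from $\sigma_0$ gives an infinite sequence of distinct nodes, along which $c_0$ must tend to infinity. Since the member $x^0$ of $\sigma_0$ is feasible or slack, $c_0(\sigma_0)\le z^*$. This proves (i). Applying $(*)$ to the door between $\sigma_j$ and $\sigma_{j+1}$ proves (ii).

A forward walk in any other component stays in a finite set and meets no sink. Such a component is therefore a cycle on which $c_0$ is constant.

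Suppose finally that the schedule is ordered and that a cycle exists. Number the constraints so that $\ell$ is the last violated one. Then $\ell(x^k)\ge k$ in every node. Let $i$ be the least position whose occupant varies on the cycle. That occupant both rises and falls, so the cycle has a negative pair and a positive pair that each omit position $i$. For either pair, $f(k)\ge k$ when $k\ne i$. Thus $f$ is the identity apart from one cycle, which increases from $0$ to $i$ and returns to $0$. That cycle is determined by the labels of $x^0,\dots,x^{i-1}$, which do not vary. The two signs are equal, a contradiction. ∎

**4.3. Theorem:** For every run of the dual simplex method on a feasible program, there is a $\delta>0$ such that the labeling of the run follows its path on every grid with $K\rho(X)<\delta$. On these grids every node belongs to the sequence $(\sigma_j)$.

**Proof:** Put $\Delta=|a_0|\delta$. Choose $\delta$ so small that, for $1\le i\le\nu$,

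- $\Delta$ is less than half the fall of the objective on edge $i$;
- constraint $l_i$ holds within distance $\delta$ of $y(z)$ whenever $\mu_i-\Delta\le z\le\mu_i$.

Let $\sigma$ be a node for $\ell$ with $c_0$ in band $i$. We claim that $\ell=\ell_i$ on its members.

If $c_0\le z^*$, then $\sigma$ contains the feasible point $y^*$. Its grid points are within $\delta$ of $y^*$, so their levels lie in band $\nu$ and the claim holds.

Otherwise its grid points have levels in $[c_0,c_0+\Delta]$, and hence in bands $i$ and $i-1$. Suppose a member $x$ has its level in band $i-1$. Then $\mu_i-\Delta\le c_0\le\mu_i$, so $y_{i-1}(c_0)=y_i(c_0)=y(c_0)$. Applying Lemma (3.4a) to each grid member, with $\ell_{i-1}$ or $\ell_i$ as appropriate, gives $y(c_0)\in Q(\sigma)$. Therefore $x$ satisfies $l_i$. It violates some member of $B_i$, since $a_0x>a_0v_i$. The order defining $\ell_{i-1}$ begins with $B_i\cup\{l_i\}$, the order defining $\ell_i$ begins with $B_i$, and the two agree on $B_i$. Hence $\ell_{i-1}(x)=\ell_i(x)$, which proves the claim.

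For any door $\tau$ of $\sigma$, the choice of $\delta$ gives $y_i=y$ on $[c_0(\sigma),c_0(\tau)]$. Thus $(*)$ and Lemma (3.4b) hold for $\ell$. A set completely labeled for either $\ell$ or $\ell_\nu$ contains $y^*$, so both labelings agree on it. Thus Lemma (3.4c) holds as well.

These are the only facts used to prove (i)–(iii) in Theorem (4.2). A cycle of nodes would have constant $c_0$, and so would be a cycle for a single ordered labeling $\ell_i$. This is impossible. ∎

The distinction between these two theorems is a real one.

**4.4. Theorem:** Suppose the feasible region has an interior point, and let $y$ be a path ending at the linear programming optimum. Suppose that on each grid $u+H\mathbb Z^n$, with $u\in\mathbb R^n$ and $H>0$, some labeling follows $y$. Then $y$ is the path of a schedule.

**Proof:** For $z\ge z^*$ define

$$\hat\beta_k(z)=\min\Big\{b_k,\ \min_{z^*\le\zeta\le z}a_ky(\zeta)\Big\}.$$

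This function is continuous and nonincreasing, with $\hat\beta(z^*)=b$. The point $y(z)$ is feasible for the right hand side $\hat\beta(z)$. We show that it is optimal.

If it is not, move a better point slightly toward an interior feasible point. This gives $x$ with $a_0x>z$ and $a_kx>\hat\beta_k(z)$ for all $k\ge1$. Take $X=x+H\mathbb Z^n$ with $H\ge1$.

By (iii) and Lemma (2.4), a node with $z^*<c_0<a_0x$ has $x^0$ within $KH\sqrt n/2$ of a fixed bounded arc. Hence $x^0=x+Hw$, where $a_0w<0$ and $w$ belongs to a finite set independent of $H$. For large $H$ this contradicts $a_0x^0>z^*$, so there is no such node.

For such $H$, some $j$ has $c_0(\sigma_j)\le z^*$ and $c_0(\sigma_{j+1})\ge a_0x$. By (ii), $c_k(\sigma_j)\le\hat\beta_k(z)$ for all $k\ge1$. The grid point $x$ is then interior to $Q(\sigma_j)$, a contradiction.

Now form a schedule by first raising the right hand sides to $\lim_{z\to\infty}\hat\beta(z)$ and then running through $\hat\beta(z)$ as $z$ falls to $z^*$. During the first stage every $y(z)$ is feasible, so the program is unbounded. The second stage traces $y$. ∎

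**4.5. Example:** Maximize $-x_1-2x_2-2x_3$ subject to the six constraints

$$x_1\ge0,\quad x_2\ge0,\quad x_3\ge0,\quad x_1+x_2+x_3\ge10,$$
$$3x_1+x_2+2x_3\le28,\quad 3x_1+2x_2+x_3\le23.$$

The bases $123,\ 234,\ 345,\ 456,\ 246$ form a run with vertices

$$(0,0,0),\quad(10,0,0),\quad(9,1,0),\quad(7,-1,4),\quad(13/2,0,7/2).$$

Because of the fourth vertex, a schedule with this path would have $\beta_2\le-1$ when the origin is optimal. Only constraints $1,3,4$ could then be tight at the origin. But the direction $(3,-3,1)$ strictly increases all three and the objective, so no such schedule exists. The argument survives a small perturbation of the rows that secures (2.1). By Theorem (4.4), the restriction to fine grids in Theorem (4.3) cannot be removed by any choice of labelings.

## V. The Number of Steps on a Random Grid

When $h$ is a power of two, $h^{-1}\mathbb Z^n$ is obtained from $\mathbb Z^n$ by adding $N=n\log_2h$ binary digits, each multiplying a fraction of a coordinate vector. We replace these vectors by random ones.

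**5.1. Definition: Random Grid:** Let $g_0,\dots,g_N$ be independent and uniform in $[0,1]^n$. Put

$$X_N=\mathbb Z^n+\Big\{g_0+\sum_{i=1}^N\varepsilon_ig_i:\varepsilon\in\{0,1\}^N\Big\},\qquad h=2^{N/n}.$$

Optimization over $X_N$ is a linear integer program with $n$ general and $N$ binary variables. The binary restrictions belong to the grid and carry no labels. The data $A,b$ are deterministic, and in this section the linear program is feasible.

Consider an ordered schedule or a run. Each edge of its path has a dual feasible basis $B$, which we may number $1,\dots,n$ so that the following description holds. Near any relative interior point of the edge, constraint $1$ is violated and the label is the last violated member of $B$. Constraints $2,\dots,n$ are tight on the edge. Indeed, any other constraint that takes precedence over constraint $1$ is satisfied on the edge and is nonconstant there, so it is strictly satisfied in the relative interior.

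With $A_B$ the matrix of basic rows, set

$$\gamma_B=\Big(n!\,|\det A_B|\prod_{k\in B}\pi_k\Big)^{-1/n},$$

and write $\gamma(z)=\gamma_B$ at the levels of this edge. Define

$$\alpha_n=n\,\Gamma\!\Big(2-\frac1n\Big)\prod_{k=2}^n\frac{nk+n-2}{nk-n},\qquad
\omega_n=\frac12\Big(\prod_{k=1}^n\frac{nk+n-1}{nk-n+1}-1\Big).$$

Comparing the factors for $k\ge2$ with $(k+1)/(k-1)$ shows that both numbers are at most $n^2(n+1)/2$ and are asymptotic to $n^3/2$.

**5.2. Theorem:** Fix $A,b$ and the labeling of an ordered schedule or of a run. For $z>z^*$, let $T_N(z)$ be the number of nodes on $X_N$ with $c_0\le z$. As $N\to\infty$, the probability that all nodes belong to $(\sigma_j)$ tends to one, and

$$\frac{T_N(z)}h\longrightarrow L(z):=\alpha_n\int_{z^*}^z\gamma(\zeta)\,d\zeta\qquad\text{in probability.}$$

Consequently, for each $t>0$, the region $Q(\sigma_{\lfloor ht\rfloor})$ converges in probability to the point $y(L^{-1}(t))$.

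For an ordered labeling, the nodes containing $y^*$ are exactly those with $c_0\le z^*$. By Theorem (4.2) they form the final stretch of the algorithm. Let $U_N$ count the almost completely labeled ones. Thus $U_N$ is the largest number of steps remaining from any node that contains the linear programming solution.

**5.3. Theorem:** Use an ordered labeling, such as Scarf's. Suppose that exactly $n$ constraints, forming a basis $B$, are tight at $y^*$.

(a) $\mathbb E\,U_N\to\omega_n$ as $N\to\infty$.

(b) Choose $0<\eta\le1/2$ so that the other constraints hold strictly within distance $\eta$ of $y^*$. Let $D$ be the diameter of a simplex of unit volume defined by row $0$ and the rows of $B$. There is an absolute constant $C$ such that, if $N\ge Cn^6$ and $h>40nD/\eta$, then some event $E$ satisfies

$$\Pr(E)\ge1-2^{-n},\qquad \mathbb E[U_N\mathbf 1_E]\le\omega_n+1.$$

For rational data, the threshold for $N$ in (b) can be taken polynomial in the encoding length.

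We prove both theorems by comparison with a Poisson process. The comparison and the Poisson calculation take three lemmas.

**5.4. Lemma:** Let $W$ be a Borel set on which reduction modulo $\mathbb Z^n$ is injective. Put $w=2^N\operatorname{vol}W$ and $Z=|X_N\cap W|$.

(a) For every Borel function $\varphi:W^k\to[0,1]$,

$$\Big|\,\mathbb E\sum\varphi(x_1,\dots,x_k)-2^{Nk}\!\int_{W^k}\varphi\,\Big|\le2^{k^2}(3/4)^N\max(1,w)^k,$$

where the sum is over ordered lists of distinct points of $X_N\cap W$.

(b) For every $p>0$ there is a constant $C_p$ such that $\Pr(Z=0)\le C_pw^{-p}$.

**Proof:** Work modulo $\mathbb Z^n$, where the $2^N$ sums are almost surely distinct. A list of $k$ sums corresponds to a zero-one matrix with $k$ rows $(1,\varepsilon)$. If one row is outside the span of the others, its sum is uniform and independent of theirs. This is because a suitable translation of the $g_i$ shifts that sum by any prescribed vector and fixes the others.

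Group the matrices by their column space $\Lambda\subset\mathbb R^k$. There are at most $2^{k^2}$ such spaces. If $\Lambda$ has dimension $r$, choose $r$ free coordinates and express the others as linear forms in them. Let $\theta$ be the fraction of zero-one assignments to the free coordinates for which all these forms take values in $\{0,1\}$. At most $(\theta2^r)^N$ matrices have column space $\Lambda$.

A linear form with at least two nonzero coefficients lies in a given two-element set for at most $3/4$ of the assignments. Indeed, varying two of its variables produces at least three values.

(a) Suppose the rows are distinct and $r<k$. The coefficients of each form sum to one, and no form is a single coordinate. Hence $\theta\le3/4$. Each such list falls in $W^k$ with probability at most $(\operatorname{vol}W)^r$. The dependent lists therefore contribute at most the stated error.

Each independent list contributes exactly $\int\varphi$. Lists with a repeated row also have $r<k$, so they number at most $\binom k2 2^{N(k-1)}$. More generally, all lists with $r<k$ together number at most $2^{k^2}2^{N(k-1)}$. The independent lists thus fall short of $2^{Nk}\int\varphi$ by at most the stated error. The two errors have opposite signs.

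(b) We may assume $w\ge1$. Take $k=4M^2$ and expand $\mathbb E(Z-w)^k$ into expectations of products of centered indicators, now allowing repeated rows. A term of rank $r$ has absolute value at most $(2\operatorname{vol}W)^r$. It vanishes unless every free coordinate occurs in some form. Terms with $r\le3k/4$ contribute $O_k(w^{3k/4})$.

If $r>3k/4$, there are fewer than $k/4$ forms. List them in any order. For a nonvanishing term, those that introduce at least two new variables account for more than $k/2$ variables. Hence either one form introduces at least $M$ variables, or at least $M$ forms introduce two or more.

Erdős [1945] proved that a linear form with $j$ nonzero coefficients takes any given value on at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ points of $\{0,1\}^j$. Conditioning successively on the variables already introduced gives

$$\theta\le\theta_M:=\max\{2/\sqrt M,\ (3/4)^M\}.$$

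By Markov's inequality, $\Pr(Z=0)=O_k(w^{-M^2}+\theta_M^N)$. Choose $M$ with $M^2\ge p$ and $\theta_M\le2^{-p}$, and use $w\le2^N$. ∎

The Bonferroni inequalities bound the probability that $X_N\cap W$ has exactly $j$ points, in a prescribed Borel set of configurations, above and below by finite alternating sums of the expectations in (a). It follows that, uniformly over sets $W$ with bounded $w$, the total variation distance between $X_N\cap W$ and a Poisson process of intensity $2^N$ on $W$ tends to zero. Applying (b) to a fixed partition of the unit cube into small cubes shows that $\rho(X_N)\to0$ in probability.

**5.5. Lemma:** Let $M_x$ count the primitive sets of $X_N$ whose regions come within $1/h$ of $x$. Let $R_x/h$ be the largest diameter of these regions. Every moment of $M_x$ and of $R_x$ is bounded uniformly in $x$ and $N$.

**Proof:** Suppose $R_x>R\ge1$. Shrink a region of diameter greater than $R/h$ toward one of its points near $x$, until its diameter is $R/h$. Lemma (2.4) gives an open ball of radius $R/(Kh)$, free of grid points, within $(R+1)/h$ of $x$. This ball includes one of a fixed family of $O(1)$ cubes with side comparable to $R/h$, where the constants depend only on $A$. A cube of side at least one cannot be free of grid points, and Lemma (5.4b) applies to smaller cubes. Thus $\Pr(R_x>R)=O_p(R^{-p})$ for every $p$.

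If $R_x\le R$, then $M_x\le(Z_R+1)^{m+1}$, where $Z_R$ counts the grid points within $(R+1)/h$ of $x$. Covering this ball by cubes of side $1/h$ and using Lemma (5.4a) gives $\mathbb EZ_R^p=O_p(R^{np})$. Sum over dyadic ranges of $R_x$ and apply the Cauchy–Schwarz inequality. ∎

For the Poisson calculation, fix a basis $B=\{1,\dots,n\}$ and a reference point $y^\circ$. Put $\pi_0=1$ and use the coordinates

$$u_k=h\gamma_B\pi_ka_k(x-y^\circ),\qquad u_0+\dots+u_n=0.$$

Give the simplex $\{u\ge c\}$ the *size* $s=-\sum_kc_k$. By the choice of $\gamma_B$, its volume in the original coordinates is $(s/h)^n$. A Poisson process of intensity $h^n$ therefore places an average of $s^n$ points in it.

**5.6. Lemma:** For this process, consider lists of $n+1$ points that are primitive for rows $0,\dots,n$ and are almost completely labeled.

(a) Label a point with the largest $k\ge1$ for which $u_k<0$, or with $0$ if there is none. The expected number of lists containing the origin is $\omega_n$.

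(b) Label a point with the largest $k\ge2$ for which $u_k<0$, or with $1$ if there is none. The expected number of lists per unit length of $c_0$ is $\alpha_n$.

**Proof:** Put $s_k=-(c_0+\dots+c_k)$ and $s=s_n$. Up to null sets, the range in (a) is $0<s_0<\dots<s_n$. In (b) it is $0<s_1<\dots<s_n$, with $c_0$ free. Put $w_k=s_k^{n-1}$, except that $w_0=0$ in (b).

The point $x^i$ lies on facet $i$. For $k\ge i$, the intensity of its locations with label at most $k$ is $nw_k\,dc_i$. So, apart from the factor $n$, label $i$ has weight $w_i$ and a label $k>i$ has weight $w_k-w_{k-1}$. Smaller labels are impossible.

Suppose $q$ is the doubled label, and assign the labels in increasing order. For $k<q$, two of $x^0,\dots,x^k$ are still unlabeled, one of them being $x^k$, and exactly one receives label $k$. The total weight is $2w_k-w_{k-1}$. At $k=q$ both receive the label, with weight $w_q(w_q-w_{q-1})$. For $k>q$ the weight is $w_k$.

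The Mecke formula [Last and Penrose, 2017] computes the expected sum over lists of distinct Poisson points by integrating against the product intensity, with the listed points added to the process. The simplex has no point in its interior with probability $e^{-s^n}$. The required density in $c$ is therefore

$$n^{n+1}e^{-s^n}\sum_{q=1}^n\ \prod_{k=1}^{q-1}(2w_k-w_{k-1})\cdot w_q(w_q-w_{q-1})\cdot\prod_{k=q+1}^nw_k.$$

Substituting $r_k=s_{k-1}/s_k$ separates the variables in each term.

In (a), the Jacobian is $s^n\prod_{k=1}^nr_k^{k-1}$. The radial integral is $\int_0^\infty s^{n^2+n-1}e^{-s^n}ds=n!/n$. The integrand in $r_k\in(0,1)$ is $r_k^{n(k-1)}$ multiplied by

$$2-r_k^{n-1}\quad(k<q),\qquad 1-r_k^{n-1}\quad(k=q),\qquad r_k^{n-1}\quad(k>q).$$

Put $P_k=nk/(nk-n+1)$. The three integrals are $2P_k-1$, $P_k-1$ and $1$, each divided by $nk$. These denominators cancel the factor $n^nn!$. What remains telescopes:

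$$\sum_{q=1}^n(P_q-1)\prod_{k<q}(2P_k-1)=\frac12\Big(\prod_{k=1}^n(2P_k-1)-1\Big)=\omega_n.$$

In (b), the Jacobian is $s^{n-1}\prod_{k=2}^nr_k^{k-2}$ and the radial integral is $\Gamma(n+1-1/n)/n$. For $k\ge2$, the same three factors now multiply $r_k^{n(k-1)-1}$. With $P_k=(nk-1)/(nk-n)$, the integrals are $2P_k-1$, $P_k-1$ and $1$, each divided by $nk-1$. The index $k=1$ contributes $1$ if $q=1$ and $2$ otherwise. The total is

$$\frac{n^n\,\Gamma(n+1-1/n)}{\prod_{k=2}^n(nk-1)}\Big(1+2\sum_{q=2}^n(P_q-1)\prod_{k=2}^{q-1}(2P_k-1)\Big)
=n\,\Gamma\!\Big(2-\frac1n\Big)\prod_{k=2}^n(2P_k-1)=\alpha_n.\qquad∎$$

**Proof of Theorem (5.2):** Since $\rho(X_N)\to0$ in probability, Theorem (4.2) or (4.3) applies with probability tending to one. It therefore suffices to count the nodes that contain $y(c_0)$. Let $Y(I)$ count those with $c_0\in I$.

The path is Lipschitz, so Lemma (5.5) gives $\mathbb EY(I)=O(h|I|+1)$ and $\mathbb EY([-\infty,z^*])=O(1)$. We may thus discard short intervals around the vertices. It remains to show that $Y(I)/h\to\alpha_n\gamma_B|I|$ when $I$ is a compact interval of levels interior to one edge.

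Divide $I$ into intervals $I_j$ of length $1/h$, with a negligible remainder. Let $Y_j^R$ be the part of $Y(I_j)$ that comes from regions of diameter at most $R/h$. By Lemma (5.5), these variables have uniformly bounded moments, and $\mathbb E(Y(I_j)-Y_j^R)\to0$ as $R\to\infty$, uniformly in $j$ and $N$.

Fix $R$ and take $N$ large. The grid members of a node counted by $Y_j^R$ have labels in $B$, so all other constraints are at their slacks. By Lemma (2.4), the remaining $n+1$ members are grid points. With $y^\circ$ on the edge, they form a list of the kind in Lemma (5.6b).

Conversely, such a list contains the point with coordinates $(c_0,-c_0,0,\dots,0)$, which is the point of the edge at its level. If its diameter is at most $R/h$, adding the slacks gives a node counted by $Y_j^R$. Hence $Y_j^R$ is a fixed function of the translated and rescaled grid in a ball of radius $O(R/h)$.

Convergence in total variation and the moment bounds now give $\mathbb EY_j^R\to m_R$ uniformly in $j$, where $m_R$ is the corresponding Poisson expectation. Since $I_j$ has length $\gamma_B$ in the coordinate $u_0$, Lemma (5.6b) gives $m_R\uparrow\alpha_n\gamma_B$.

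The same comparison on the union of two balls shows that $\operatorname{Cov}(Y_i^R,Y_j^R)\to0$ uniformly when the balls are disjoint modulo $\mathbb Z^n$. The arc is a bounded segment, so for each $i$ only $O_R(1)$ indices $j$ fail this condition. Thus $\operatorname{Var}\sum_jY_j^R=o(h^2)$. Apply Chebyshev's inequality and then let $R\to\infty$.

The last assertion follows because $L$ is continuous and strictly increasing, each node contains $y(c_0)$, and the diameters tend to zero. ∎

**Proof of Theorem (5.3):** Take $y^\circ=y^*$. A node lying within $\eta$ of $y^*$ has all constraints outside $B$ at their slacks, and its labeling is that of Lemma (5.6a). Part (a) follows from the preceding truncation argument, applied to a single ball about $y^*$.

For (b), put $V=20n^2$ and $\bar s=V^{1/n}\le20$. The simplex $W=\{u:u_k\ge-\bar s\text{ for all }k\}$ has diameter at most $40nD/h<\eta$. Lemma (5.4) applies to it with $w=(n+1)^nV$.

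Consider the simplices $\{u\ge c\}$ whose sizes lie between $\bar sn/(n+1)$ and $\bar s$ and whose $c_k$ are nonpositive multiples of $\bar s/(n+1)^2$. They lie in $W$, and there are at most $((n+1)^2+1)^{n+1}\le e^{4n^2}$ of them. The expected number of points in each is between $V/e\ge7n^2$ and $V$. Let $E$ be the event that each has a grid point in its interior.

On $E$, row $0$ and the rows of $B$ define a simplex of size less than $\bar s$ in any node containing $y^*$. Otherwise we could raise the $c_k\le0$ until the size equals $\bar s$, and round them upward to obtain one of the simplices above. An interior grid point of that simplex also satisfies all constraints outside $B$, contradicting primitivity. So on $E$, every set counted by $U_N$ is a list as in Lemma (5.6a), lying in $W$ and having size less than $\bar s$.

If $Z$ counts the interior grid points of a simplex and $k$ is even, then

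$$\mathbf 1_{\{Z=0\}}\le\sum_{i=0}^k(-1)^i\binom Zi.$$

For a Poisson variable of mean $v\le V$, the right side has expectation at most $e^{-v}+\epsilon_1$, where $\epsilon_1=V^{k+1}/(k+1)!$. Apply this inequality to the simplices defining $E$, and also inside the sum over lists of $n+1$ points. Using Lemma (5.4a) term by term, we obtain

$$\Pr(E^c)\le e^{4n^2}\big(e^{-7n^2}+\epsilon_1+\epsilon_2\big),\qquad
\mathbb E[U_N\mathbf 1_E]\le\omega_n+w^{n+1}\epsilon_1+\epsilon_2,$$

where

$$\epsilon_2=(k+1)\,2^{(k+n+1)^2}(3/4)^Nw^{k+n+1}.$$

Take $k=C'n^3$ with $C'$ a sufficiently large even constant. Then $\epsilon_1\le e^{-k}$, while $\log w=O(n\log(n+1))$. Moreover $\epsilon_2\le2^{O(n^6)}(3/4)^N$, which is at most $e^{-k}$ once $N\ge Cn^6$ for a suitable absolute constant $C$. Both estimates follow. ∎
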